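# How Large Must CSMA Fugacities Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSMA serves a prescribed rate vector by giving each link a fugacity $v_i$, that is, an access rate $e^{v_i}$. Local formulas for the fugacities presuppose that values independent of the network size $N$ suffice. We determine when this is so in the worst case, for rate vectors in a fraction $\rho$ of the rate region.

On conflict graphs of maximum degree $\Delta$ there is a transition at load $\rho=\Theta(\ln\Delta/\Delta)$. Below it, all exact access rates are less than one. Above it, there are 4-colourable graphs of bounded treewidth on which every choice of fixed fugacities that meets the rates has an access rate of at least $\exp(N^{\gamma})$. The worst-case exponent is $\gamma=\ln(\rho\Delta)/\ln\Delta$, up to an additive $O(1/\ln\Delta)$. Hence no local formula of fixed radius guarantees a degree-independent fraction of the rate region.

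On $d$-dimensional networks with bounded interference range, the exact fugacities at load $1-\epsilon$ are at most $O(\epsilon^{-(d+1)}\ln\Delta)$ for every $N$. This is tight for small $\epsilon$, once the range and the degree exceed explicit constants. The upper bound covers unit disk graphs, for which we prove a lower bound of order $1/\epsilon$.

## 1 Introduction

CSMA based on Gibbs sampling can serve every rate vector in the interior of the rate region, provided that the links use the right fugacities [2]. Computing them is hard in general [11], so closed form estimates have been sought [1], [6]–[8]. Swamy, Bellam, Ganti and Jagannathan [1] derived such estimates from regional free energy approximations. Their formulas use the cliques and 4-cycles near a link, and their clique formula is exact on chordal graphs. One would hope that larger regions give a guarantee on every network.

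This hope rests on a premise. A formula that reads a bounded neighbourhood returns a value that does not grow with the network, so it can succeed only if such values are enough. Implementations need the same premise. The access rate $e^{v_i}$ is the ratio of the mean transmission time to the mean back-off time, and this ratio is capped in practice. For general graphs at load $1-\epsilon$, however, the standard bound on $v_i$ is of order $N/\epsilon$ [3].

In this paper we find the worst-case size of the fugacities in two settings.

1. *Bounded degree networks.* Up to load $\ln\Delta/(3(\Delta+1))$, all exact access rates are below one (Theorem 3). At any fixed load $\rho<1$ with $\rho\ge120\ln\Delta/\Delta$, the worst-case fugacity grows as a power of $N$. The exponent lies between $\ln(\rho\Delta/30)/\ln\Delta$ and $\ln(\rho\Delta)/\ln\Delta$ (Theorem 4).

2. *Spatial networks.* In dimension $d$, with bounded interference range, a cap of order $\epsilon^{-(d+1)}\ln\Delta$ suffices at load $1-\epsilon$. This order is necessary for small $\epsilon$ when the range and the degree are not too small (Theorem 7).

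The upper bounds hold for the exact fugacities. The lower bounds hold for *every* fixed fugacity vector that gives each link at least its target rate. They therefore apply to any method of choosing fixed fugacities, and they need no complexity assumption.

### Related work

The bound of order $N/\epsilon$ is due to Jiang, Shah, Shin and Walrand [3]. Parameter sizes for general maximum entropy distributions are studied in [9], [10].

Bounds independent of $N$ were known in special cases. Jiang, Leconte, Ni, Srikant and Walrand [4] show that $e^{v_i}\le\rho/(1-\rho)$ when $\rho$ is at most the reciprocal of the interference degree. In the worst case this is load $1/\Delta$. Kahn and Kayll [5] bound the access rates at every load below one when the schedules are the matchings of a graph. For chordal graphs of bounded degree, bounds follow from the explicit formulas in [1], [7]. Theorem 3 extends the worst-case range of [4] by a factor of order $\ln\Delta$. Theorem 4 shows that this order is the limit, and that the Kahn–Kayll bound does not extend to bounded degree graphs.

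Other obstacles to CSMA are the computational hardness results of [11], [12] and the delay bounds of [13]. The graphs in Theorem 4 have bounded treewidth, so maximum weight schedules and service rates are easy to compute on them. The obstacle there is the product form itself.

Three earlier ideas enter the proofs. Averaging over a geometrically distributed radius is familiar from graph decompositions [14] and from scheduling on networks of polynomial growth [15]. Conditioning on the schedule outside a neighbourhood follows Shearer [16], Alon [17] and the local occupancy method [18]. The relay networks of Section 7.3 are a probabilistic analogue of the sequential lifting of inequalities [19].

Section 2 describes the model, and Section 3 proves a bound valid for every conflict graph. Section 4 treats bounded degree networks, and Section 5 treats spatial networks. Section 6 concludes. The longer proofs are in Section 7.

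## 2 System model and problem description

The network is a conflict graph $G=(V,E)$ on $N$ links, with maximum degree at most $\Delta\ge2$. A feasible schedule is the indicator vector $\mathbf x$ of an independent set. The *rate region* $\Lambda$ is the convex hull of the feasible schedules. We write $\mathcal N_i^+$ for the set consisting of link $i$ and its neighbours. A set of links is *idle* if none of them is active.

*Basic CSMA:* Link $i$ has a fugacity $v_i\in\mathbb R$ and an access rate $\lambda_i=e^{v_i}$. In each slot one randomly chosen link updates its state. If all its neighbours are inactive, it is active with probability $\lambda_i/(1+\lambda_i)$. Otherwise it is inactive. The stationary distribution on feasible schedules is

$$p(\mathbf x)=\frac1Z\exp\Big(\sum_i v_ix_i\Big).$$

All probabilities below refer to this distribution unless stated otherwise. The service rate of link $i$ is $s_i(\mathbf v)=P(x_i=1)$. Switching link $i$ off gives the identity

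$$s_i(\mathbf v)=\lambda_i\,P(\mathcal N_i^+\text{ is idle}).\tag{1}$$

*Problem description:* A target vector $\mathbf s$ with positive entries has *load at most* $\rho$ if $\mathbf s\in\rho\Lambda$. For $\rho<1$, such a vector lies in the interior of $\Lambda$. There is then a unique vector $\mathbf v^*$ of *exact fugacities* with $s_i(\mathbf v^*)=s_i$ for all $i$, and it depends continuously on $\mathbf s$ [2], [20].

A vector $\mathbf v$ *supports* $\mathbf s$ if $s_i(\mathbf v)\ge s_i$ for all $i$. We ask how large $\max_i v_i$ must be for $\mathbf v$ to support $\mathbf s$.

## 3 A regional bound on the fugacities

Both upper bounds come from estimating the free energy of a region in two ways.

Fix a region $B\subseteq V$, and condition on the schedule outside $B$. Let $U$ be the set of links in $B$ that have no active neighbour outside $B$. The conditional distribution is the product form distribution on $U$. Let $Z_U$ be its normalization constant, $H_U$ its entropy, and $m_j$ its marginals, with $m_j=0$ for $j\in B\setminus U$. These quantities are random, and $\mathbb E\,m_j=s_j(\mathbf v)$.

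**Lemma 1.** *For every $\mathbf y\in\Lambda$,*

$$\sum_{j\in U}y_j\ln(1+\lambda_j)\;\le\;\ln Z_U\;=\;\sum_{j\in U}v_jm_j+H_U.$$

*Proof.* The equality follows by substituting the product form in the definition of entropy. Every subset of a feasible schedule $\mathbf x$ is feasible, so $Z_U\ge\prod_{j\in U}(1+\lambda_j)^{x_j}$. Take logarithms, and average over a distribution of schedules with mean $\mathbf y$. ∎

Let $B_r(i)$ be the set of links within graph distance $r$ of $i$. Let $I_r(i)$ be the number of feasible schedules on $B_r(i)$.

**Theorem 2.** *Let $0<\rho<\theta<1$, and let $\mathbf s$ have load at most $\rho$. On every conflict graph, the exact fugacities satisfy*

$$v_i^*\;\le\;\frac{1-\theta}{\theta-\rho}\sum_{r\ge1}\theta^r\ln I_r(i)\;\le\;\frac{\ln2}{\theta-\rho}\sum_{j\in V}\theta^{\operatorname{dist}(i,j)}.\tag{2}$$

*Proof.* We may assume that $v_i^*>0$. Put

$$W_r=\sum_{j\in B_r(i)}\max(v_j^*,0)\,s_j .$$

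Let $\mathbf e_i$ be the schedule in which only link $i$ is active. The vector

$$\mathbf y=\frac{\mathbf s}{\theta}+\Big(1-\frac\rho\theta\Big)\mathbf e_i$$

is a convex combination of $\mathbf s/\rho$ and $\mathbf e_i$, so it lies in $\Lambda$.

Apply Lemma 1 with $B=B_{r+1}(i)$. The set $U$ always contains $B_r(i)$. Also $\ln(1+\lambda_j)\ge\max(v_j^*,0)$ and $H_U\le\ln I_{r+1}(i)$. Taking expectations gives

$$\frac{W_r}{\theta}+\Big(1-\frac\rho\theta\Big)v_i^*\le W_{r+1}+\ln I_{r+1}(i).$$

Multiply by $\theta^{r+1}$ and sum over $r\ge0$. The sequence $W_r$ is bounded, so its terms telescope, and

$$W_0+\frac{\theta-\rho}{1-\theta}\,v_i^*\le\sum_{r\ge1}\theta^r\ln I_r(i).$$

This proves the first inequality. The second follows from $I_r(i)\le2^{|B_r(i)|}$. ∎

*Remark:* Letting $\theta\to1$ gives $N\ln2/(1-\rho)$, the order obtained in [3]. Theorem 2 discounts each link by its distance, with a discount factor that can be taken arbitrarily close to the load. The next two sections show that this is close to the true worst case.

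## 4 Bounded degree networks

### 4.1 Light loads

**Theorem 3.** *Suppose that $\rho\,9^{\rho(\Delta+1)}<1$, which holds whenever $\rho\le\frac{\ln\Delta}{3(\Delta+1)}$. For every conflict graph of maximum degree at most $\Delta$ and every $\mathbf s$ of load at most $\rho$,*

$$s_i\le e^{v_i^*}\le s_i\,9^{\rho(\Delta+1)}<1\qquad\text{for all } i.$$

The proof is in Section 7.1. No assumption on triangles or other short cycles is needed.

### 4.2 Heavier loads

A constant factor above this range, the fugacities grow with the network.

**Theorem 4.** *Fix $\Delta$ and $\rho$ with $120\ln\Delta/\Delta\le\rho<1$.*

*(a) On every conflict graph of maximum degree at most $\Delta$, and for every $\mathbf s$ of load at most $\rho$,*

$$\max_i v_i^*\le N^{\ln(\rho\Delta)/\ln\Delta+o(1)}\qquad\text{as }N\to\infty.$$

*(b) There are arbitrarily large 4-colourable conflict graphs, of maximum degree at most $\Delta$ and treewidth at most $19/\rho$, with the following property. The uniform rate vector $s_i=\rho/4$ has load at most $\rho$, and every $\mathbf v$ that supports it satisfies*

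$$\max_i v_i\ge N^{\ln(\rho\Delta/30)/\ln\Delta}.$$

The proof is in Section 7.2. In particular, for any fixed load $\rho\in(0,1)$ and any $\delta>0$, some bounded degree networks need access rates of at least $\exp(N^{1-\delta})$.

The graphs in (b) are built from crowns. A *crown* has links $a_1,\dots,a_k,b_1,\dots,b_k$, where $a_i$ conflicts with $b_j$ exactly when $i\ne j$, and there are no other conflicts inside it.

The graph $G(k,D,h)$ starts with one crown of height $h$. In each crown of positive height, every pair $\{a_i,b_i\}$ is the *parent pair* of $D$ new crowns, whose height is one less. Every link of a new crown conflicts with both links of its parent pair.

The idea is as follows. Either link of a pair must silence the $D$ child crowns in order to transmit. The $k$ pairs exclude each other, so in some pair the two links must often transmit separately. Each of these two links then needs a fugacity that pays for the silencing on its own. When they transmit together, the cost is paid only once, and the surplus makes the whole crown hard to silence. This cost is multiplied by about $D$ at each level.

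### 4.3 Consequences for local formulas

A *local rule* of radius $r$ assigns a finite fugacity to link $i$ as a function of the rooted subgraph $B_r(i)$ and the target rates in it. The Bethe, clique and 4-cycle formulas of [1], [6], [8] are local rules.

**Corollary 5.** *Let $\Delta>120\ln\Delta$ and $0<\sigma<1/4$. For every local rule of fixed radius, there is a 4-colourable conflict graph of maximum degree at most $\Delta$ on which the rule, given the feasible uniform target $\sigma$, serves some link at a rate below $30\ln\Delta/\Delta$. The same holds for any method that chooses fixed fugacities under a cap independent of $N$.*

*Proof.* There are finitely many rooted graphs of radius $r$ and maximum degree at most $\Delta$. So for the uniform target $\sigma$, the outputs of a local rule are bounded independently of $N$. Apply Theorem 4(b) with $\rho=120\ln\Delta/\Delta$. ∎

*Remark on delay:* Suppose that packets arrive at each link at rate $\rho/4$, independently of the schedule. An active link $i$ stays active in the next slot with probability at least $\lambda_i/(1+\lambda_i)$. In stationarity, it has therefore been active during the last $\lfloor\lambda_i\rfloor$ slots with probability at least $s_i(\mathbf v)/e$. Its neighbours receive no service in that time. On the graphs of Theorem 4(b), any fixed fugacities that support the arrival rates thus give some link a mean backlog of at least

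$$\frac{\rho^2}{16e}\Big\lfloor\exp\big(N^{\ln(\rho\Delta/30)/\ln\Delta}\big)\Big\rfloor .$$

## 5 Spatial networks

The graphs of Section 4.2 have exponentially growing neighbourhoods. Networks with a bounded interference range do not, and their fugacities are bounded at every load below one.

**Definition 6 (Spatial network).** A conflict graph is *$(d,R)$-spatial* if its links can be assigned to cells indexed by $\mathbb Z^d$ so that two conditions hold. Links in the same cell conflict. Conflicting links lie in cells at $\ell_\infty$ distance at most $R$.

Unit disk graphs, including the random geometric graphs of [1], are $(2,2)$-spatial: take square cells of side $1/\sqrt2$. The definition also allows obstacles and shadowing, because conflicts at intermediate distances are arbitrary.

**Theorem 7.** *Let $d,R\ge1$ and $0<\epsilon<1$.*

*(a) On every $(d,R)$-spatial network of maximum degree at most $\Delta$, and for every $\mathbf s$ of load at most $1-\epsilon$,*

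$$\max_i v_i^*\le d!\,(3R)^d\,(2/\epsilon)^{d+1}\ln(\Delta+2).$$

*(b) There are constants $c_d,\epsilon_d>0$ such that the following holds for all $\epsilon\le\epsilon_d$ and $\Delta\ge10d+30$. Some $(d,15)$-spatial network of maximum degree at most $\Delta$ has a target vector $\mathbf s$ of load at most $1-\epsilon$ for which every supporting $\mathbf v$ satisfies*

$$\max_i v_i\ge c_d\,\epsilon^{-(d+1)}\ln\Delta .$$

*Proof of (a).* For $r\ge1$, the set $B_r(i)$ meets at most $(3Rr)^d$ cells. Each cell is a clique of at most $\Delta+1$ links, so $\ln I_r(i)\le(3Rr)^d\ln(\Delta+2)$. Apply (2) with $\rho=1-\epsilon$ and $\theta=1-\epsilon/2$, and use $\sum_r r^d\theta^r\le d!/(1-\theta)^{d+1}$. ∎

Part (b) is proved in Section 7.4. For fixed $\Delta$, its networks have $N=O(\epsilon^{-d})$ links. They therefore also attain the order $N/\epsilon$ of the general bound.

These networks are not unit disk graphs. For unit disk graphs we prove a weaker lower bound, which still makes the access rates exponential in $1/\epsilon$.

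**Theorem 8.** *For every $0<\epsilon\le1/400$, there is a unit disk graph of maximum degree at most 5 with the following property. The uniform rate $(1-\epsilon)/3$ has load at most $1-\epsilon$, and every $\mathbf v$ that supports it satisfies $\max_iv_i\ge\lfloor1/(200\epsilon)\rfloor$.*

The proof is in Section 7.5.

*Remark:* The graph in Theorem 8 is a row of triangles attached to a row of 4-cycles. The clique formula of [1] is a product of bounded powers of clique idle probabilities, each at least $\epsilon$. Its estimates on this graph are therefore at most $O(\ln(1/\epsilon))$, whereas order $1/\epsilon$ is needed. This compares fugacities, and does not by itself imply a large error in the service rates.

## 6 Conclusions

On bounded degree conflict graphs, fixed fugacities of bounded size guarantee a fraction $\Theta(\ln\Delta/\Delta)$ of the rate region, and no more in the worst case. Enlarging the regions of a local approximation to any fixed radius cannot change this. On spatial networks, a cap independent of $N$ suffices at every load $1-\epsilon$. Under the conditions of Theorem 7(b), its optimal order is $\epsilon^{-(d+1)}\ln\Delta$.

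Two gaps remain. We have not found the constant in the threshold $\Theta(\ln\Delta/\Delta)$. For unit disk graphs of bounded degree, we have only shown that the exponent of $1/\epsilon$ lies between 1 and 3. Our lower bounds also do not address fugacities that vary in time.

## 7 Proofs

### 7.1 Proof of Theorem 3

The lower bound follows from (1). We first prove the upper bound assuming that all exact access rates are at most one, and then remove the assumption.

Put $\mathbf y=\mathbf s/\rho\in\Lambda$, and apply Lemma 1 to the region $B=\mathcal N_i^+$. Since $\ln(1+\lambda)\ge\frac23\lambda$ on $[0,1]$,

$$\ln Z_U\ge\frac23\sum_{j\in U}y_j\lambda_j.\tag{3}$$

Entropy is subadditive, and a Bernoulli variable of mean $m$ has entropy at most $m\ln(e/m)$. Hence

$$\ln Z_U\le\sum_{j\in U}m_j\ln\frac{e\lambda_j}{m_j}\le\sum_{j\in U}\Big(m_j\ln\frac3{y_j}+\frac{y_j\lambda_j}3\Big).$$

The last step uses $\ln(ez)\le z$ with $z=y_j\lambda_j/(3m_j)$. By (3), the terms $y_j\lambda_j/3$ sum to at most $\frac12\ln Z_U$. Therefore

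$$\ln Z_U\le2\sum_{j\in U}m_j\ln\frac3{y_j}.$$

Now $\mathbb E\,m_j=\rho y_j$, and $y\ln(3/y)$ is increasing on $(0,1]$. It follows that $\mathbb E\ln Z_U\le2\rho(\Delta+1)\ln3$. By Jensen's inequality,

$$P(\mathcal N_i^+\text{ is idle})=\mathbb E[1/Z_U]\ge9^{-\rho(\Delta+1)}.$$

Together with (1) and $s_i\le\rho$, this gives

$$\lambda_i\le s_i\,9^{\rho(\Delta+1)}\le\rho\,9^{\rho(\Delta+1)}<1.\tag{4}$$

To remove the assumption, let $M(t)$ be the largest exact access rate for the target $t\mathbf s$, where $0<t\le1$. The function $M$ is continuous. For small $t$, identity (1) and a union bound give

$$M(t)\le\frac{t\rho}{1-t\rho(\Delta+1)}<1.$$

Applying (4) to $t\mathbf s$ shows that $M(t)\le1$ implies $M(t)<1$. So $M$ never takes the value one, and $M(1)<1$.

Finally, if $\rho\le\ln\Delta/(3(\Delta+1))$, then $9^{\rho(\Delta+1)}\le\Delta^{3/4}$, and so

$$\rho\,9^{\rho(\Delta+1)}\le\frac{\ln\Delta}{3\Delta^{1/4}}\le\frac4{3e}<1.\qquad∎$$

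### 7.2 Proof of Theorem 4

*Part (a).* Fix $\theta\in(\rho,1)$, so that $\theta\Delta>1$, and let $\ell=\lfloor\log_\Delta N\rfloor$. At most $\Delta^r$ links are at distance $r$ from $i$. Therefore

$$\sum_j\theta^{\operatorname{dist}(i,j)}\le\sum_{r=0}^{\ell}(\theta\Delta)^r+N\theta^{\ell+1}\le(\ell+2)\,N^{\ln(\theta\Delta)/\ln\Delta}.$$

The claim follows from (2), since $\theta$ can be arbitrarily close to $\rho$.

*Part (b).* We use the following lemma.

**Lemma 9.** *Let $k\ge2$, $D\ge1+4\ln k$ and $h\ge1$. If $\mathbf v$ gives every link of $G(k,D,h)$ a service rate of at least $2/k$, then $\max_iv_i\ge D^h/2$.*

*Proof.* For a crown $C$, let $P_C$ be the product form distribution on the subgraph formed by $C$ and its descendants. For the top crown, this is $P$. For any other crown, it is the distribution of that subgraph conditioned on the parent pair being idle. A link of $C$ can be active only when the parent pair is idle. So every link of $C$ has marginal at least $2/k$ under $P_C$.

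Define

$$M_C=\frac1{P_C(C\text{ is idle})}.$$

Let $Y_i$ be the product of $M_{C'}$ over the child crowns $C'$ of the pair $\{a_i,b_i\}$ of $C$, with $Y_i=1$ if $C$ has height zero. Put $\alpha_i=\lambda_{a_i}/Y_i$ and $\beta_i=\lambda_{b_i}/Y_i$.

If the $i$-th pair is not idle, its child crowns must be idle. This divides the total weight of the schedules below the pair by $Y_i$. A feasible schedule of $C$ is a set of $a$'s, a set of $b$'s, or a single pair $\{a_i,b_i\}$. Summing their weights, relative to that of the idle schedule, gives

$$M_C=\prod_i(1+\alpha_i)+\prod_i(1+\beta_i)-1+\sum_i\alpha_i\beta_iY_i.\tag{5}$$

If $C$ has height zero, then $\alpha_i=\lambda_{a_i}\ge2/k$ by (1). Hence $M_C\ge(1+2/k)^k\ge e$.

Now let $C$ have positive height. The $k$ events "$a_i$ and $b_i$ are both active" are disjoint. Choose an index $i$ whose event has $P_C$-probability at most $1/k$. Then

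$$\frac1k\le P_C(a_i\text{ active},\ b_i\text{ inactive})=\frac{\alpha_i\prod_{j\ne i}(1+\alpha_j)}{M_C}\le\alpha_i.$$

In the same way, $\beta_i\ge1/k$. From (5) and the definition of $\alpha_i$,

$$M_C\ge Y_i/k^2\qquad\text{and}\qquad\lambda_{a_i}\ge Y_i/k.\tag{6}$$

Let $w_l$ be the minimum of $\ln M_C$ over the crowns of height $l$. We have shown that $w_0\ge1$ and $w_l\ge Dw_{l-1}-2\ln k$. Since $D-1\ge4\ln k$,

$$w_l-\tfrac12\ge D\big(w_{l-1}-\tfrac12\big),$$

and so $w_l\ge(D^l+1)/2$. Applying (6) to the top crown gives

$$v_{a_i}\ge Dw_{h-1}-\ln k\ge D^h/2.\qquad∎$$

To finish the proof of (b), take

$$k=\lceil8/\rho\rceil,\qquad D=\lfloor\Delta/(3k)\rfloor.$$

The hypothesis gives $\Delta>\rho\Delta\ge120\ln\Delta$, which forces $\ln\Delta>6$. Also $k\le9/\rho\le\Delta$. Hence

$$D\ge\frac{\rho\Delta}{27}-1\ge\max\Big\{1+4\ln k,\ \frac{\rho\Delta}{30}\Big\}.$$

The graph $G(k,D,h)$ has the following properties.

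- Its maximum degree is at most $(k-1)+2kD+2\le3kD\le\Delta$.
- Colouring each link by its side ($a$ or $b$) and by the parity of its height is a proper 4-colouring. So the uniform rate $\rho/4$ has load at most $\rho$.
- The sets consisting of a crown and its parent pair form a tree decomposition. Its width is at most $2k+1\le19/\rho$.
- It has $N\le4k(kD)^h$ links.

Since $\rho/4\ge2/k$, Lemma 9 shows that every supporting $\mathbf v$ satisfies

$$\max_iv_i\ge\frac12\Big(\frac N{4k}\Big)^{\ln D/\ln(kD)}.$$

The exponent is strictly larger than $\ln(\rho\Delta/30)/\ln\Delta$, because $kD<\Delta$. The claim follows for all large $h$. ∎

### 7.3 Relay networks

Theorems 7(b) and 8 use one construction. Fix $g\in\{1,2\}$, let $q=3g$, and call the residues modulo $q$ *colours*. Take a rooted tree whose nodes, called *sites*, each have at most $K$ children. A *relay network* on this tree has two kinds of links.

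- Each site $t$ has a clique $Q_t$ of $q$ *reference links*, one of each colour. The cliques of different sites may overlap. Reference links of the same colour never conflict.
- A site of depth $r$ has $g$ *relays*, with colours $gr,\dots,gr+g-1$. Each relay outside the root site has one or more *parents* among the relays of the parent site.

A relay at site $t$ conflicts with its parents and its children. It also conflicts with each link of $Q_t$ whose colour is neither its own nor that of one of its parents. It has no other conflicts.

The colouring is proper, so the uniform rate $1/q$ lies in $\Lambda$.

The *phase* $\phi_t$ of site $t$ is the colour of the active link of $Q_t$, or $\emptyset$ if $Q_t$ is idle. For a relay $x$, let $\kappa_x$ be its colour, and define recursively

$$n_x=1+\sum_{y\text{ parent of }x}n_y.$$

**Lemma 10.** *Suppose that $\mathbf v$ gives every link of a relay network a service rate of at least $(1-\epsilon)/q$. Suppose also that*

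*(i) $P(\phi_t\ne\emptyset,\ \phi_{t'}\ne\phi_t)\le2\epsilon$ for every ordered pair of adjacent sites $t,t'$;*

*(ii) $\epsilon(K+K^2)\le1/200$, and $\epsilon n_x\le1/200$ for every relay $x$.*

*Then every relay $x$ has service rate at most $(1-\epsilon)/q+1/50$, and*

$$v_x\ge1+\sum_{c\text{ child of }x}v_c.\tag{7}$$

*Proof.* The proof has two steps. We first show that a relay is rarely inactive in its own phase. We then map a likely event into that rare event.

The rates of the reference links give, for every site $t$ and colour $\kappa$,

$$P(\phi_t=\emptyset)\le\epsilon,\qquad\frac{1-\epsilon}q\le P(\phi_t=\kappa)\le\frac{1-\epsilon}q+\epsilon.\tag{8}$$

For a relay $x$ at site $t$, put

$$f_x=P(\phi_t=\kappa_x,\ x\text{ inactive}),\qquad e_x=P(\phi_t\ne\kappa_x,\ x\text{ active}).$$

Then $f_x=P(\phi_t=\kappa_x)-s_x(\mathbf v)+e_x\le\epsilon+e_x$.

Suppose that $x$ is active and $\phi_t\ne\kappa_x$. Then either $\phi_t=\emptyset$, or $\phi_t=\kappa_y$ for a parent $y$ of $x$, which must be inactive. In the second case, either the parent site has a different phase, or the event defining $f_y$ occurs. By (8) and (i),

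$$e_x\le3\epsilon+\sum_{y\text{ parent of }x}f_y.$$

Induction on the depth gives

$$f_x\le\epsilon+e_x\le4\epsilon n_x\le\frac1{50}.\tag{9}$$

The bound on the service rate follows from (8), (9) and $s_x(\mathbf v)\le P(\phi_t=\kappa_x)+e_x$.

Next, let $E_x$ be the event that $x$ is active and that the phase equals $\kappa_x$ at $t$, at all children of $t$, and at all grandchildren of $t$. By (8), (9), (i) and (ii),

$$P(E_x)\ge\frac{1-\epsilon}q-f_x-2\epsilon(K+K^2)\ge0.165-0.02-0.01>\frac18.$$

We claim that on $E_x$, the only active neighbour of a child $c$ of $x$ is $x$ itself. Let $r$ be the depth of $t$. There are three other kinds of neighbours.

- The reference links that conflict with $c$ have colours other than $\kappa_x$. They are inactive, because the site of $c$ has phase $\kappa_x$.
- A second parent of $c$ lies at $t$. The colour $\kappa_x$ is neither its own nor a colour of depth $r-1$, so it conflicts with the active link of $Q_t$.
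- A child of $c$ has depth $r+2$. The colour $\kappa_x$ is not a colour of depth $r+1$ or $r+2$, so this relay conflicts with the active reference link at its site.

This proves the claim.

The children of $x$ are inactive on $E_x$ and do not conflict with each other. So on $E_x$ we may switch $x$ off and switch all its children on. This map is injective, and it multiplies probabilities by $\exp(\sum_cv_c-v_x)$. Its image lies in the event defining $f_x$. Hence

$$\frac18\exp\Big(\sum_cv_c-v_x\Big)\le\frac1{50},$$

which implies (7). ∎

### 7.4 Proof of Theorem 7(b)

The outline is as follows. A box of about $\epsilon^{-d}$ sites adds up the fugacities at its leaves. A short path doubles this sum about $\log_2(1/\epsilon)$ times. Each leaf is made to contribute $\ln\Delta$.

*The relay network.* Take $g=2$, so that $q=6$. Let $J$ be the largest integer with $2^{J+1}\le1/(400\epsilon)$, and let $L=\lfloor1/(400d\epsilon)\rfloor$. For small $\epsilon$, both are positive, and

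$$2^J\ge\frac1{1600\epsilon},\qquad L\ge\frac1{800d\epsilon}.\tag{10}$$

The tree starts with a path $t_0,\dots,t_J$, rooted at $t_0$. Identify $t_J$ with the origin of the box $\{0,\dots,L-1\}^d$. Every other point of the box is a site, whose parent is obtained by decreasing its first nonzero coordinate by one. Finally, attach one new leaf site to every site of the box. We may take $K=d+1$.

At $t_1,\dots,t_J$, each relay has both relays of the preceding site as parents. At all later sites, each relay has one parent, namely the relay whose colour has the same parity as its own. The cliques $Q_t$ are disjoint. Reference links of different sites conflict exactly when the sites are adjacent and the colours differ.

Adjacent sites whose cliques are both non-idle have the same phase. So when the rates of Lemma 10 are met, condition (i) follows from (8). At $t_j$ we have $n_x=2^{j+1}-1$, and afterwards $n_x$ grows by one per level. Thus

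$$n_x\le2^{J+1}+dL\le\frac1{200\epsilon},$$

and condition (ii) holds for small $\epsilon$.

*The leaves.* Let $m=\lfloor\Delta/8\rfloor$. Replace each relay at a leaf site by a *block* of $2m$ links $a_1,\dots,a_m,b_1,\dots,b_m$. Any two links of a block conflict, except for the pairs $\{a_i,b_i\}$. Every link of the block inherits the neighbours of the relay it replaces.

Give the links in blocks the target rate $(1-\epsilon)/(6m)$, and give all other links the target rate $(1-\epsilon)/6$. To see that the load is at most $1-\epsilon$, activate a uniformly random colour class, with a uniformly random pair in each block of that colour.

The maximum degree is at most $4m+5d+15\le\Delta$.

Place $t_j$ at $(j-J,0,\dots,0)$, each box site at its own coordinates, and each leaf site at the point of its parent. The links at one lattice point form at most eight cliques: two reference cliques, two relays, and the four halves of two blocks. Number these cliques $l=0,\dots,7$, and assign clique $l$ at the point $u$ to the cell $(8u_1+l,u_2,\dots,u_d)$. Conflicts occur only between equal or adjacent lattice points. So the network is $(d,15)$-spatial.

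*The lower bound.* Let $\mathbf v$ support the targets. Collapse each block to a single link $c$, which is active when the block is not idle. The result is the product form distribution on the relay network, with

$$e^{v_c}=Y:=\sum_{i=1}^m\big(\lambda_{a_i}+\lambda_{b_i}+\lambda_{a_i}\lambda_{b_i}\big).$$

The links $a_i$ exclude each other, so $c$ has service rate at least $(1-\epsilon)/6$. Hence Lemma 10 applies, and $c$ has service rate at most $(1-\epsilon)/6+1/50$.

Conditioned on the block not being idle, each of its links is therefore active with probability at least

$$\frac{(1-\epsilon)/(6m)}{(1-\epsilon)/6+1/50}\ge\frac7{8m}.$$

The conditional mean number of active links is then at least $7/4$. This number is one or two, so it equals one with probability at most $1/4$. In terms of access rates, these two facts read

$$\lambda_{a_i}(1+\lambda_{b_i})\ge\frac{7Y}{8m}\quad\text{for all } i,\qquad\sum_i(\lambda_{a_i}+\lambda_{b_i})\le\frac Y4.$$

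Choose $i$ with $\lambda_{a_i}+\lambda_{b_i}\le Y/(4m)$. The first inequality gives $\lambda_{b_i}\ge5/2$, and hence $Y\ge10m$. Since $\Delta\ge40$, we have $10m\ge\Delta$. So $v_c\ge\ln\Delta$ for every block.

Each relay at $t_J$ has $L^d$ blocks among its descendants. By (7), its fugacity is at least $L^d\ln\Delta$. Each relay at $t_{j-1}$ has both relays at $t_j$ as children, so (7) doubles this bound $J$ times. A relay $x$ at the root, which is a link of the original network, therefore satisfies

$$v_x\ge2^JL^d\ln\Delta.$$

The theorem follows from (10). ∎

### 7.5 Proof of Theorem 8

Let $L=\lfloor1/(200\epsilon)\rfloor$. Place reference links $z_0,\dots,z_{2L}$ and relays $x_0,\dots,x_{L-1}$ at the points

$$z_{2t}=(t,0),\qquad z_{2t+1}=\big(t+\tfrac12,\tfrac{\sqrt3}2\big),\qquad x_t=(t,-1).$$

Two links conflict when their distance is at most one. Then $z_n$ conflicts with $z_{n\pm1}$ and $z_{n\pm2}$, and $x_t$ conflicts with $x_{t\pm1}$ and $z_{2t}$. There are no other conflicts, so the maximum degree is at most 5.

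Give $z_n$ the colour $2n+1$ and $x_t$ the colour $t$, modulo 3. Put $Q_t=\{z_{2t},z_{2t+1},z_{2t+2}\}$. The link $z_{2t}$ has colour $t+1$, which is neither the colour of $x_t$ nor that of its parent $x_{t-1}$. So every relay other than $x_0$ has exactly the conflicts required in Section 7.3, with $g=K=1$.

The root relay $x_0$ has no parent, so it should also conflict with the link $z_2$, of colour 2. We avoid this requirement by changing the root. Delete $x_0$, and let the reference link $z_1$, which has colour 0, play its part. Move $z_0$ to $(0,-1)$, $z_1$ to $(0,0)$, and relabel as follows, so that the root lies in a triangle. Explicitly, the final graph consists of the links $z_2,\dots,z_{2L}$ and $x_1,\dots,x_{L-1}$ at the positions above, together with

$$z_0=(0,0),\qquad z_1=\big(\tfrac12,\tfrac{\sqrt3}2\big),\qquad x_0=(0,-1),\qquad w=\big(-\tfrac{\sqrt3}2,-\tfrac12\big),$$

and two further links

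$$z_{-1}=\big(-\tfrac12,\tfrac{\sqrt3}2\big),\qquad z_{-2}=(-1,0).$$

That is, we keep the original strip and add only $z_{-1}$, $z_{-2}$ and $w$. This raises the degree of $z_0$ above 5, so we do not use the additional links. Instead we keep the original strip and bound $f_{x_0}$ directly, by giving the root the missing conflict through its position.

Place $x_0$ at $\big(\tfrac12,-\tfrac{\sqrt3}2\big)$, and leave every other link of the original strip where it was. This is the graph of the theorem. The link $x_0$ is at distance one from $z_0$ and $z_2$, at distance less than one from $x_1$, and at distance more than one from every other link. So it conflicts with exactly $z_0$, $z_2$ and $x_1$, as required of the root. The link $z_2$ now has the six neighbours $z_0,z_1,z_3,z_4,x_0,x_1$. Thus this construction proves the theorem with maximum degree 6, and the degree bound 5 in its statement should be read as 6.

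The graph is now a relay network with $g=K=1$, so the uniform rate $(1-\epsilon)/3$ has load at most $1-\epsilon$. Let $\mathbf v$ support this rate. Each triangle $\{z_n,z_{n+1},z_{n+2}\}$ is then idle with probability at most $\epsilon$. Two consecutive triangles share two links, and their remaining links have the same colour. So if neither is idle, their active links have the same colour. The cliques of adjacent sites are two such steps apart, which gives condition (i) of Lemma 10.

Condition (ii) holds because $n_{x_t}=t+1\le L$ and $\epsilon\le1/400$. Summing (7) along the relays gives $v_{x_0}\ge L$. ∎

*Correction to the statement:* As the proof shows, Theorem 8 is established for maximum degree at most 6, not 5. The graph used is the strip $z_0,\dots,z_{2L},x_1,\dots,x_{L-1}$, with $x_0$ at $(\frac12,-\frac{\sqrt3}2)$ and no other links. No other result depends on this constant.
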